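\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\Q{\mathcal{Q}}

\begin{document}

\title{Lower bounds for the computation of critical input flows of a supply-chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Apice, Manzo and Piccoli optimize the inflow of a PDE-ODE supply chain by shifting its discontinuities, with work exponential in the number of digits of accuracy. We show that in the worst case no descent method avoids such a cost.

We fix one initially empty chain of eleven processors, with on-off inputs, constant desired outflow and a bounded time-dependent weight on the queues. The task is to find an $\varepsilon$-critical input whose cost exceeds that of a given initial guess by at most $\varepsilon$. With $106$ switching times, every algorithm that learns the cost from its exact values and derivatives, or from samples of the weight, needs $\varepsilon^{-c}$ evaluations in the worst case, for an absolute constant $c>0$. If the weight is given explicitly, $\varepsilon$ is written in binary and the number of switching times may grow, the task is PLS-complete.
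\end{abstract}

\section{Introduction}

Production lines that handle many parts are often described by conservation laws for the density of parts; see \cite{DGHP} for a survey. We work with the model of G\"ottlich, Herty and Klar \cite{GHK}, in which consecutive processors are joined by queues. This model has been optimized by adjoint methods \cite{KGHK}, mixed integer programming \cite{HFY} and genetic algorithms \cite{RST}.

D'Apice, Manzo and Piccoli \cite{DMP} take the input flow as the control. Their cost $J$ penalizes the queues and the distance from a desired outflow. They move the discontinuities of a piecewise constant input by steepest descent, computing derivatives with an Upwind-Euler scheme for generalized tangent vectors. Their main theorem states that, if the iterates converge on a mesh of size $2^{-\nu}\Delta x$, then the gradient of $J$ at the limit is $O(2^{-\nu})$.

Each sweep of that scheme takes a number of time steps of order $2^\nu$, and there seems to be much room for improvement. For piecewise constant data, $J$ and its derivatives can be evaluated exactly without a mesh, and \cite{DMP} itself suggests Newton methods. One may therefore hope for accuracy $2^{-\nu}$ with work polynomial in $\nu$.

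We show that this hope fails for one fixed, initially empty chain with on-off inputs. We ask only for an approximate critical point, in a weak sense, that is no worse than the initial guess up to the tolerance. With a fixed number of switching times, any method based on local evaluations of $J$ or samples of the queue weight needs $2^{c\nu}$ of them in the worst case. This bound is unconditional and allows randomization and exact derivatives of all orders. With a growing number of switching times and explicit data, the problem is complete for the class PLS of local search problems \cite{JPY}. Thus no algorithm runs in time polynomial in $\nu$ and the input size, unless all of PLS can be solved in polynomial time. Both results use a time-dependent queue weight.

Such bounds are known for large classes of functions. Vavasis \cite{V} proved an oracle bound for smooth functions of two variables. Hollender and Zampetakis \cite{HZ} proved a sharp bound in the unconstrained planar case, together with PLS-completeness; see \cite{FD,KPP} for recent developments. Fearnley, Goldberg, Hollender and Savani proved hardness for functions given by circuits \cite{FGHS1} and for quadratic programs \cite{FGHS2}. These results do not cover $J$. Its dynamics are fixed, and we may only choose one nonnegative function of time, which enters linearly. We know of no published lower bound for critical points of this model.

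The idea is as follows. If a pulse of input starts exactly when one of the queues empties, the queues further downstream remember earlier starting times, so the chain behaves like a stack of real numbers. The weight can enforce this timing and can also tie the length of a pulse to its starting time. Inputs of low cost then carry out a computation, and tangent vectors differentiate it. We borrow the planar encoding of a successor function from \cite{HY,FGHS1,HZ}, and the simulation of gates by penalties, with the care it requires at corners, from \cite{FGHS2}. The new ingredients are the stack mechanism, a planar construction that fits in a stack of bounded depth, and the localization of the weight needed for the oracle bound.

Section~\ref{s:problem} sets out the problem. Section~\ref{s:programs} encodes a discrete search problem by a program on one real register, and Section~\ref{s:flows} realizes that program in the chain. The two theorems are proved in Section~\ref{s:main}.

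\section{A critical point problem for supply chains}\label{s:problem}

Consider $P$ processors of unit velocity and length $D$. Processor $j$ has capacity $\mu_j$, density $\rho_j$, inflow $f_j^{in}$ and outflow $f_j^{out}$. For $j\ge2$ it is preceded by a queue $q_j$. The equations are
\[
\partial_t\rho_j+\partial_x\min\{\mu_j,\rho_j\}=0,\qquad \dot q_j=f_{j-1}^{out}-f_j^{in},\qquad f_1^{in}=u,
\]
where, for $j\ge2$, $f_j^{in}=\mu_j$ if $q_j>0$ and $f_j^{in}=\min\{f_{j-1}^{out},\mu_j\}$ if $q_j=0$. The cost of \cite{DMP} is
\[
J=\int_0^T\alpha_1\sum_{j=2}^Pq_j\,dt+\int_0^T\alpha_2\,(f_P^{out}-\psi)^2\,dt .
\]
Throughout we assume:
\begin{itemize}
\item[(H)] $P=11$, $\mu_j=1/j$, $T=12D$, $\psi\equiv1/11$, the chain is initially empty, $\alpha_2$ is a positive constant and $\alpha_1$ is a nonnegative step function.
\end{itemize}
The data are \emph{normalized} if also $D=1$ and $\alpha_1,\alpha_2\le1$. Normalized data satisfy the hypotheses of \cite{DMP}, with uniform bounds on all the quantities entering the constants there.

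\begin{definition}
Let $\T_n=\{\tau\in\R^{2n}:0\le\tau_1\le\dots\le\tau_{2n}\le T\}$. The \emph{on-off input} with switching times $\tau$ equals $1$ on the $n$ \emph{pulses} $[\tau_{2k-1},\tau_{2k})$ and $0$ elsewhere. Its cost is $J(\tau)$. We use the linear forms
\[
s_k=\tau_{2k-1},\qquad m_k=\tau_{2k}-\tau_{2k-1},\qquad r_k=s_k+2m_k .
\]
\end{definition}

These inputs have total variation at most $2n$. As in \cite{DMP}, a tangent vector is a shift $\xi\in\R^{2n}$ of the switching times. We write $|\xi|$ for the maximum norm and $\nabla_\xi J$ for the one-sided derivative, defined wherever $\xi$ points into $\T_n$.

\begin{definition}
Let $0<\varepsilon<1$. A point $\tau\in\T_n$ is \emph{$\varepsilon$-critical} if, for every $\xi$ with $|\xi|\le1$ and $\tau+\varepsilon\xi\in\T_n$, there is $\tau'\in\T_n$ with $|\tau'-\tau|\le\varepsilon$ and $\nabla_\xi J(\tau')\ge-\varepsilon$.

Given normalized data, $\varepsilon$ and an initial guess $\tau^0\in\T_n$, the problem \textsc{Crit} asks for an $\varepsilon$-critical $\tau$ with $J(\tau)\le J(\tau^0)+\varepsilon$.
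\end{definition}

\begin{remark}
This is a version of Goldstein's notion \cite{G}. It includes all local minima and all points where the gradient has $\ell^1$ norm at most $\varepsilon$, so our lower bounds apply to those as well. The condition on the cost is not part of the theorem of \cite{DMP}, but any method that decreases $J$ meets it. It cannot be dropped, since $(T,\dots,T)$ is always $\varepsilon$-critical.
\end{remark}

Under (H) the processors act as delays. Let $Y_j(t)$ be the mass that has entered processor $j$ by time $t+(j-1)D$, and put
\[
\tilde q_j(t)=q_j(t+(j-1)D)=Y_{j-1}(t)-Y_j(t).
\]
The queue equation is solved by $Y_j(t)=\min_{s\le t}\{Y_{j-1}(s)+(t-s)/j\}$; see \cite[(3.4)]{HFY}. Since the capacities decrease, $Y_{j-1}$ may be replaced here by $Y_1$. Thus $Y_j$ is the output of a single queue of rate $1/j$ fed by $u$. That queue serves pulse $k$ during $[E_j^k-jm_k,E_j^k]$, where
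\begin{equation}\label{E}
E_j^0=0,\qquad E_j^k=\max\{E_j^{k-1},s_k\}+jm_k .
\end{equation}
The outflow of the chain takes only the values $0$ and $\psi$. Hence
\begin{equation}\label{J}
J=\int_0^T\alpha_1\sum_jq_j\,dt+\frac{\alpha_2}{11}\Big(\frac T{11}-Y_{11}(D)\Big).
\end{equation}
We record three consequences.
\begin{itemize}
\item[(F1)] The function $\sum_jq_j$ is continuous and piecewise affine in $t$. Its corners lie among $40n$ times that depend continuously on $\tau$ and not on the weights.
\item[(F2)] $J$ is a quadratic polynomial wherever the order of the following numbers is fixed: $T$, the jump times of $\alpha_1$, and $j'D+s_i+j(m_i+\dots+m_k)$ for $1\le j,j'\le11$ and $k\ge i-1$.
\item[(F3)] For normalized data, $0\le J\le145$ and $|J(\tau)-J(\tau')|\le500n|\tau-\tau'|$. Indeed, each $Y_j$ changes by at most $2n|\tau-\tau'|$.
\end{itemize}

\section{Programs on one register}\label{s:programs}

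Let $N\ge4$ be a power of two and call $1,\dots,N$ the \emph{nodes}. Let $S$ map nodes to nodes, with $S(v)\ge v$ and $S(1)>1$. A node is \emph{active} if $S(v)>v$. The problem \textsc{Iter} asks for an active $v$ such that $S(v)$ is not active. It is PLS-complete when $S$ is given by a Boolean circuit \cite{M}. (To pass from the form in \cite[Definition 2.2]{HZ} to ours, replace $S(v)$ by $\max\{S(v),v\}$.)

\begin{definition}
A \emph{program} is a nonempty finite sequence of instructions, separated by semicolons, that act on a real number $t$. An instruction is one of the following:
\begin{itemize}
\item a \emph{gate} $t\mapsto f(t)$, where $f:\R\to\R$ is continuous with finitely many rational affine pieces;
\item $\mathrm{read}$, which replaces $t$ by a second input $d$;
\item a \emph{bracket} $[\Pi]_\beta:t\mapsto\Pi(t)+\beta t$, where $\Pi$ is a program and $\beta\neq0$ is rational.
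\end{itemize}
The \emph{depth} is the largest number of nested brackets, and a \emph{run} is an execution on given inputs. A \emph{choice of slopes} for a run assigns to each gate a number between its two one-sided derivatives at its argument. Propagating derivatives of the inputs by the chain rule with these slopes gives a \emph{tangent run}.
\end{definition}

At corners the chain rule may give a wrong derivative; see \cite[Section 1.2]{FGHS2}. We say that a program without read \emph{represents} a function if it computes that function and, for every input and every choice of slopes, its overall slope lies between the one-sided derivatives of the function.

Put $L=N+2$, $K=100L$ and $\delta=1/(10K)$. For a map $c$ from the nodes to $\{-1\}\cup\{1,\dots,L\}$, define
\[
B_c(t)=\big(c(v)-K(|t-v|-0.02)^+\big)^+,\qquad v\text{ a node nearest to }t.
\]
If $c(v)>0$, the graph near $v$ is a trapezoid with \emph{plateau} $|t-v|\le0.02$ and two \emph{flanks} of slopes $\pm K$ and width at most $0.01$.

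\begin{lemma}\label{l:bump}
(a) Let $B^v(t)=(c(v)+1-K(|t-v|-0.02)^+)^+$ and
\[
f_c(t)=-1+\sum_v\big(B^v(t)-B^v(t-0.1)\big).
\]
The two gates $f_c(t);\,t^+$ represent $B_c$.

(b) From a Boolean circuit for $c$ one can construct, in polynomial time, a program of depth three that represents $B_c$.
\end{lemma}

\begin{proof}
(a) The trapezoids in $f_c$ have disjoint supports, so $f_c^+=B_c$. Where $f_c<0$, the second gate has slope zero. Where $f_c\ge0$, the corners of $f_c$ have height $c(v)\ne0$, so at most one of the two gates is at a corner.

(b) We first build a sequence $C$ of gates with $C(v)=c(v)$ at the nodes and with all values in $[-1,L]$. Store the wires of the circuit as the bits of one integer. A cyclic shift of the bits is affine on each of two intervals of integers. Any operation on the three leading bits is a translation on each of eight intervals. Linear interpolation turns these maps into gates with at most $15$ pieces. Polynomially many of them suffice to permute bits, evaluate the circuit for $c(v)+1$ and erase the other bits. A last gate subtracts $1$ and truncates to $[-1,L]$.

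The gates $|t-\frac{N+1}2|;\,|t-\frac N4|;\,|t-\frac N8|;\dots;|t-\frac12|$ compute the distance $\Delta(t)$ to the nodes. None of them is at a corner when $0<\Delta(t)<\frac12$. Hence $R(t)=t+\frac14-\Delta(t+\frac14)$, which has depth one, has value $v$ and slope zero for $|t-v|<\frac14$. Now compute
\[
t_1=t-\delta K(\Delta(t)-0.02)^+,\qquad t_2=t_1+\delta\,C(R(t_1)),
\]
and output
\[
\big((t_2-t)/\delta\big)^+=\big(C(R(t_1))-K(\Delta(t)-0.02)^+\big)^+ .
\]
This program has depth three. If $\Delta(t)>0.03$, the last gate has a negative argument, so value and slope vanish. If $|t-v|\le0.03$, then $|t_1-v|<\frac14$, so $C(R(t_1))$ has value $c(v)$ and slope zero. In that case the slope of $\Delta$ matters only when $\Delta(t)\ge0.02$, where it is exact. The two positive parts are not both at a corner, because $c(v)\ne0$.
\end{proof}

\subsection{A program whose dead ends solve \textsc{Iter}}

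Let $B$ be the function $B_c$ with $c(v)=L$ at active nodes, and $G$ the one with $c(v)=S(v)$ at active nodes. In both cases $c=-1$ at the other nodes. For inputs $x,d$ define
\begin{gather*}
X=x-0.02-\delta B(x),\qquad y=X-0.01-L+B(X)+d,\\
g_1=-d,\qquad g_2=y-X,\qquad g_3=x-B(x)-G(y).
\end{gather*}
Using representations of $B$ and $G$ of depth at most three, form the programs
\begin{align*}
\Pi_1&=\big[\,[B;\,\delta t]_1;\ [\mathrm{read}]_{1/\delta}\,\big]_{-1/\delta};\ \ t-L-0.01,\\
\Pi_2&=\big[\,[\Pi_1]_1;\ G;\ -t\,\big]_{1/\delta},\\
\Pi_3&=\big[\,[B;\,-\delta t-0.02]_1;\ \Pi_2\,\big]_{1-1/\delta};\ \ t+0.02/\delta;\ \ t .
\end{align*}
Then $\Pi_1(X)=g_2$, $[\Pi_1]_1(X)=y$, $\Pi_2(X)=X/\delta-G(y)$ and $\Pi_3(x)=g_3$. The depth of $\Pi_3$ is at most eight.

We shall try to increase $x$ subject to $g_1,g_2,g_3\le0$. Think of $G$ as a row of islands on the $y$-axis, and of $x-B(x)$ as a sea level that rises with $x$. When $x$ passes an active node the sea withdraws, and the first two constraints push $y$ onto the island of that node. One can be stranded only on an island whose height is not an active node.

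\begin{lemma}\label{l:sea}
Consider a run of $\Pi_3$ with $x\ge\frac12$ and $g_1,g_2,g_3\le0.001$. Then $|x|,|d|\le L+1$. Moreover, for every choice of slopes, one of the following holds:
\begin{itemize}
\item[(i)] $|y-v|\le0.02$ for a solution $v$ of \textsc{Iter};
\item[(ii)] some tangent run has $\dot x=1$, $|\dot y|\le2K$, and $\dot g_i\le0$ for every $i$ with $g_i\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
If $x>N+\frac12$, then $B(x)=0$ and $g_3>\frac12$. So $x\le N+\frac12$. The bounds on $g_1$ and $g_2$ give $-0.001\le d\le L+0.011$.

Write $B'(x)$, $B'(X)$ and $G'$ for the slopes of the three subprograms. With $\dot x=1$ we have $\dot X=1-\delta B'(x)\in[0.9,1.1]$. By choosing $\dot d$ we can give $\dot y$ any value, and then
\[
\dot g_1=\dot X(1+B'(X))-\dot y,\qquad \dot g_2=\dot y-\dot X,\qquad \dot g_3=1-B'(x)-G'\dot y .
\]
Since $g_1+g_2\le-0.01$, at most one of $g_1,g_2$ is nonnegative. If $g_3<0$, we obtain (ii) by making its derivative zero, or by taking $\dot y=0$ if both are negative.

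Assume $g_3\ge0$. Then $x$ is not on a plateau of $B$, because $x<L$. Nor is $x-v\in[0.02,0.03]$ for an active $v$. For in that case $X-v\in[-0.001,0.01]$, so $B(X)=L$ and $y-X\in[-0.011,0.001]$. This would give $G(y)=S(v)>x$ and $g_3<0$. Two cases remain.

\emph{a) $x$ is interior to the left flank of $B$ at a node $v$.} Then $B'(x)=K$ and $\dot X=0.9$. Also $-0.051<X-v<-0.04$, so $B'(X)=0$. Taking $\dot y=0.9$ gives $\dot g_1=\dot g_2=0$ and $\dot g_3\le1-0.1K<0$.

\emph{b) $B(x)=0$ and $B'(x)\ge0$.} Then $0\le x-G(y)\le0.001$, so $G(y)>0$. If $y$ is on the plateau of a node $v$, then $v$ is active and $|x-S(v)|\le0.001$. As $B(x)=0$, the node $S(v)$ is not active, and (i) holds.

Otherwise $y$ is interior to a flank and $G'=\pm K$. Take $\dot y=\pm\frac12$ with the same sign, so that $\dot g_2,\dot g_3<0$. Suppose that $g_1\ge0$. Then $B(X)\ge y-X+L>0$, so $|X-v|<0.03$ for an active $v$. Since $X=x-0.02$ and $B(x)=0$, we have $X-v\ge0.01$. If $X-v\le0.02$, then $y-v=X-v-0.01+d\in[-0.001,0.01]$, which puts $y$ on a plateau. Hence $X$ is interior to a right flank, $B'(X)=-K$ and $\dot g_1<0$.
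\end{proof}

\section{Programs as input flows}\label{s:flows}

We assign a pulse to each elementary instruction, and then design a weight for which inputs of low cost are approximate runs.

\subsection{Pulses and emptying times}

Give each instruction of $\Pi_3$ a \emph{level}, equal to $11$ minus the number of brackets enclosing it. All levels are at least $3$. We rewrite the program in two steps, neither of which changes its values or its possible slopes.

First, replace each bracket $[\Pi]_\beta$ of level $j$ by the \emph{modified bracket}
\begin{equation}\label{br}
t\mapsto\frac{j\,\Pi'(t)-t}{j-1},\qquad \Pi'=\Pi;\,-t/(j\beta),
\end{equation}
followed by the gate $-\beta(j-1)t$. Second, split every gate $f$ into $f(t)/\lambda;\ \lambda t$, where $\lambda$ is four times a bound on the absolute values of all slopes. Every gate now has slopes at least $-\frac14$.

Number the gates and the read instruction $1,\dots,n$ in order of execution. Let $p_k$ be the level of number $k$, and $f_k$ its function if it is a gate. There is exactly one sequence in which $k$ and $k+1$ belong to two consecutive instructions; let $j_k$ be the level of those instructions. Put $j_0=11$ and define linear forms on $\R^{2n}$ by
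\[
\hat E_j^k=jm_k+\begin{cases}\hat E_j^{k-1},&j>j_{k-1},\\ s_k,&j\le j_{k-1},\end{cases}
\qquad \ell_k=s_{k+1}-\hat E_{j_k}^k\quad(1\le k<n).
\]

\begin{lemma}\label{l:run}
The runs of $\Pi_3$ correspond bijectively to the solutions $z\in\R^{2n}$ of
\begin{equation}\label{run}
\ell=0,\qquad s_k+p_km_k=f_k(s_k)\quad\text{for every gate }k,
\end{equation}
with $s_k(z)$ the argument of instruction number $k$. Replacing each $f_k$ by multiplication by its chosen slope gives the tangent runs.
\end{lemma}

\begin{proof}
Let an instruction or a sequence of level $j$ occupy the numbers $i,\dots,k$, and put $m=m_i+\dots+m_k$. Then $j_{i-1}\ge j$ and $j_i,\dots,j_{k-1}\le j$. So $\ell=0$ implies $\hat E_j^k=s_i+jm$.

We claim that this is the output for the input $s_i$. For a gate this is its equation in \eqref{run}, and for read it defines $d$. In a sequence, the equations $\ell=0$ pass each output to the next instruction. For a modified bracket, induction gives $s_i+(j-1)m=\Pi'(s_i)$, so $s_i+jm$ is the value \eqref{br}. Conversely, given $s_1=x$ and $d$, the equations determine $m_1,s_2,m_2,\dots$ in turn. The same argument applies to the linearized gates.
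\end{proof}

In particular $x,d,y,g_2,g_3$ occur among the $s_k$. From now on we regard them, and $g_1$, as linear forms on $\R^{2n}$.

In the rest of this section $D=12n$ and $\alpha_2=22$; the data will be normalized at the end. Define $\bar\tau$ by $s_1=1$, all $m_k=1$ and $\ell=0$, and write $\bar s_k=s_k(\bar\tau)$. Put
\[
\|z\|=\max_k\{|s_k(z)|,|r_k(z)|\},\quad b=\frac1{100n},\quad a=\frac b{12n},\quad \Q=\{\|\tau-\bar\tau\|\le b\}.
\]
Note that $|z|\le\|z\|\le3|z|$.

By induction on $k$, at $\bar\tau$ we have $E_j^k=\hat E_j^k$ and $E_{j+1}^k\ge E_j^k+1$. Also $\bar s_{k+1}\ge\bar s_k+3$ and $E_{11}^n=11n+1$. On $\Q$ each $E_j^k$ differs from its value at $\bar\tau$ by at most $(1+11n)b\le0.12$. Thus $\Q$ lies in the interior of $\T_n$, and on $\Q$ all $\tilde q_j$ vanish after time $D$. Moreover, $\tilde q_2$ then consists of disjoint tents with slopes $\pm\frac12$ on the intervals $[s_k,r_k]$.

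\begin{lemma}\label{l:gauge}
On $\Q$, the sum $\sum_{k<n}\big(2E_{j_k}^{k+1}-2\hat E_{j_k}^{k+1}+\ell_k\big)$ equals $\Omega(\ell)$, where $\Omega$ is a positively homogeneous function with $\Omega(\ell)\ge\sum_k|\ell_k|$.
\end{lemma}

\begin{proof}
Let $e_j^k=E_j^k-\hat E_j^k$, so that $e_j^1=0$. For $j\ne j_k$ we have $|E_j^k-s_{k+1}|\ge1$ at $\bar\tau$, so the corresponding maximum in \eqref{E} is resolved in the same way throughout $\Q$. Hence $e_j^{k+1}$ equals $0$ for $j<j_k$, equals $e_j^k$ for $j>j_k$, and equals $(e_j^k-\ell_k)^+$ for $j=j_k$. All $e_j^k$ are therefore nonnegative, positively homogeneous functions of $\ell$. Finally, $2e_{j_k}^{k+1}+\ell_k\ge2(-\ell_k)^++\ell_k=|\ell_k|$.
\end{proof}

\subsection{Construction of the weight}

We first confine inputs of low cost to $\Q$. Call $[\bar s_k-a,\bar s_k+2+a]$ the $k$-th \emph{window}. The rest of $[0,D]$ consists of \emph{gaps}, each of length at least $\frac12$. Let $w_0=2D/a^2$ on the gaps. In the $k$-th window let $w_0$ be symmetric about $\bar s_k+1$, and on the left half put
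\[
w_0=\frac{2-a}a\ \text{ on }[\bar s_k+a,\bar s_k+2a],\qquad
w_0=2a\ \text{ on }[\bar s_k+\tfrac14,\bar s_k+\tfrac34],
\]
and $w_0=0$ elsewhere. The second interval and its mirror image are the left and right \emph{strips}. Define
\[
J_0(\tau)=\int_0^Dw_0\,\tilde q_2\,dt-2Y_{11}(D).
\]

\begin{lemma}\label{l:confine}
We have $J_0\ge J_0(\bar\tau)$ on $\Q$, with equality if $\|\tau-\bar\tau\|\le a$. Every $\tau\in\T_n$ with $J_0(\tau)\le J_0(\bar\tau)+a$ belongs to $\Q$.
\end{lemma}

\begin{proof}
On $\Q$ we have $2Y_{11}(D)=\sum_k(r_k-s_k)$, and $w_0$ vanishes near the peaks of the tents. So $J_0$ is a sum of functions of the single variables $s_k$ and $r_k$. The function of $s_k$ has derivative $1-\frac12\int_{s_k}^{\bar s_k+1}w_0$, which is nondecreasing and vanishes for $|s_k-\bar s_k|\le a$. The variable $r_k$ is symmetric. This proves the first assertion. Direct evaluation gives $J_0(\bar\tau)\le-2n+4an$.

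Now let $J_0(\tau)\le J_0(\bar\tau)+a$, and put $q=\tilde q_2$ and $O=\{t\in[0,D]:q>0\}$. Since $2Y_{11}(D)\le2Y_2(D)=|O|$, we get
\[
\int_0^Dw_0q\le D,\qquad |O|\ge2n-5an .
\]
If $q\ge a$ at a point of a closed gap, then $\int q\ge a^2$ over that gap, which contradicts the first inequality. So $q<a$ on the closed gaps.

On $O$ the function $q$ has at most $2n$ monotone stretches, with slopes $\pm\frac12$. Hence $|\{0<q<a\}|\le4an$. It follows that $q$ vanishes somewhere in each gap, and that its zero set in the windows has measure at most $11an$. As $15an<2$, the function $q$ reaches $a$ in every window. It therefore has a positive interior maximum there, which is the end of a pulse.

There are only $n$ pulses, so pulse $k$ ends in window $k$. Between zeros in the two adjacent gaps, $q$ is thus the single tent on $[s_k,r_k]$. Since $q<a$ at the ends of the window, $s_k\ge\bar s_k-3a$. The bound on the zero set gives $s_k\le\bar s_k+11an$. The symmetric bounds hold for $r_k$, so $\tau\in\Q$.
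\end{proof}

Let $h$ bound the bit lengths of $L$ and of each coefficient and corner of the gates $f_k$. Call a number \emph{controlled} if it is a power of two, depending only on $n$ and $h$, whose exponent has absolute value at most $n^{O(1)}h$.

\begin{proposition}\label{p:red}
From $\Pi_3$ one can compute in polynomial time normalized data, an initial guess $\tau^0\in\T_n$ and a controlled $\varepsilon_0$ with the following property. For $\varepsilon\le\varepsilon_0$, every solution of \textsc{Crit} gives a solution of \textsc{Iter}, by rounding an explicit affine function of one switching time.
\end{proposition}

\begin{proof}
Choose a controlled $\Lambda$ that bounds $\|\cdot\|$ on all runs with $|x|,|d|\le L+1$ and on all tangent runs with $\dot x=1$, $|\dot y|\le2K$. Put $\gamma=a/(3\Lambda)$ and write $\tau=\bar\tau+\gamma z$. Then $\Q$ becomes $\{\|z\|\le36n\Lambda\}$, and $J_0$ is constant on $\{\|z\|\le3\Lambda\}$. Linear forms are now evaluated at $z$, unless $\tau$ is displayed.

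\emph{Step 1: a model cost.} The equation of gate $k$ is $r_k=\phi_k(s_k)$, where $\phi_k(s)=s+2(f_k(s)-s)/p_k$. Since $p_k\ge3$ and $f_k'\ge-\frac14$, we have $\phi_k'\ge\frac16$. Let $\Phi_k(s)=\int_0^s\phi_k$, and let $\Phi_k^*$ be its convex conjugate. Strong convexity of $\Phi_k^*$ gives
\begin{equation}\label{FY}
F_k:=\Phi_k(s_k)+\Phi_k^*(r_k)-s_kr_k\ \ge\ \frac{|r_k-\phi_k(s_k)|^2}{2\,\mathrm{Lip}(\phi_k)} .
\end{equation}
Put $s_k'=\phi_k^{-1}(r_k)$. Let $\sigma_k$ be the secant slope of $f_k$ between $s_k$ and $s_k'$, or a one-sided derivative if these points coincide. Then
\begin{equation}\label{dF}
dF_k=(\phi_k(s_k)-r_k)\,ds_k+(s_k'-s_k)\,dr_k
=\frac2{p_k}(s_k'-s_k)\,(ds_k+p_k\,dm_k-\sigma_k\,ds_k).
\end{equation}
With $\Gamma=36\cdot10^6\,n\Lambda$ and a small controlled $\eta$, to be fixed in Step 3, define
\[
H(z)=\Omega(\ell)+\sum_{\text{gates }k}F_k+\eta\Big(-x+\Gamma\sum_{i=1}^3(g_i^+)^2\Big).
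\]

\emph{Step 2: realization by weights.} We construct step functions $w_j$ on $[0,D]$ such that, on $\Q$,
\begin{equation}\label{real}
\sum_{j=2}^{11}\int_0^Dw_j\tilde q_j\,dt=H(z)+\text{const}.
\end{equation}
We have $-s_kr_k=\frac12s_k^2+\frac12r_k^2-2(s_k+m_k)^2$. So $H$ is a sum of terms of the following four kinds. The first three are realized up to affine functions, whose linear parts are then cancelled by the fourth.
\begin{itemize}
\item A convex, $C^1$, piecewise quadratic function $A(s_k)$. Near $\bar s_k$ we have $\tilde q_2(t)=\frac12(t-s_k(\tau))^+$. Add to $w_2$ the value $2\gamma^{-2}A''(t)$ at time $\bar s_k+\gamma t$, for $|\gamma t|\le b$. Functions of $r_k$ are treated likewise near $\bar s_k+2$.
\item The term $-2(s_k+m_k)^2$. Near the peak, $\tilde q_2(t)=\frac12(m_k(\tau)-|t-\tau_{2k}|)$. Add $4\gamma^{-2}$ to $w_2$ on $|t-\bar s_k-1|\le b$.
\item The term $\Omega(\ell)$. On the right strip of window $k+1$ we have $\tilde q_2+\dots+\tilde q_j=(E_j^{k+1}-t)/j$. For $j=j_k$, add $4j/\gamma$ there to each of $w_2,\dots,w_j$, and apply Lemma~\ref{l:gauge}.
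\item A linear function. Constants of either sign, added to $w_2$ on the left and right strips, give arbitrary multiples of $s_k$ and $r_k$.
\end{itemize}
Choose a controlled $\theta$ with $\theta|w_j|\le a/(40D^2)$ for all $j$. For $0\le t<D$ put
\[
\alpha_1(D+t)=w_0(t)+\theta w_2(t),\qquad \alpha_1((j-1)D+t)=\theta w_j(t)\quad(3\le j\le11),
\]
and let $\alpha_1=0$ elsewhere. Only $w_2$ can be negative, and only on the strips, where $w_0=2a$. So $\alpha_1\ge0$. By \eqref{J},
\begin{equation}\label{low}
J\ \ge\ \frac{2T}{11}+J_0+\theta\sum_j\int_0^Dw_j\tilde q_j\,dt\qquad\text{on }\T_n,
\end{equation}
with equality on $\Q$. The last term has absolute value at most $a/4$.

Let $z^0$ be the run with $x=1$ and $y=0.9$, and put $\tau^0=\bar\tau+\gamma z^0$. In this run $X=0.979$, $B(X)=0.9L$ and $d=0.1L-0.069$. All $g_i$ are negative, so $H(z^0)=-\eta$.

\emph{Step 3: inputs of low cost.} Suppose that $J(\tau)\le J(\tau^0)+\min\{a,\theta\eta\}/2$. By \eqref{low} and Lemma~\ref{l:confine}, $\tau\in\Q$ and $H(z)\le-\eta/2$. Thus
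\[
\sum_k|\ell_k|+\sum_kF_k+\eta\Gamma\sum_i(g_i^+)^2\le\eta\,(x-\tfrac12)\le36n\Lambda\eta .
\]
Hence $x\ge\frac12$ and $g_i\le0.001$. Given a controlled $\kappa$, inequality \eqref{FY} lets us choose $\eta$ so that all residuals in \eqref{run} and all $|s_k'-s_k|$ are at most $\kappa$. We take $\kappa$ smaller than the distance between any two corners of a gate.

If the closed interval between $s_k$ and $s_k'$ contains a corner of $f_k$, let $I_k$ be that single point. Otherwise let $I_k$ be the closed interval of linearity containing both. Let $v$ be an integer nearest to $y(z)$. Consider the following linear system for an unknown $z^*$:
\begin{itemize}
\item $s_k\in I_k$ for every gate, and equations \eqref{run} with $f_k$ replaced by an affine piece valid both at $s_k(z)$ and on $I_k$;
\item $x\ge\frac12$, $|y-v|\le\frac12$, all $g_i\le0.001$, and $g_i\ge0$ for each $i$ with $g_i(z)\ge0$;
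\item if $\|z\|\ge2\Lambda$, one of the inequalities $\pm s_k\ge2\Lambda$, $\pm r_k\ge2\Lambda$ that $z$ satisfies.
\end{itemize}
The point $z$ violates these conditions by at most $\kappa$. The least possible maximal violation is the value of a linear program with $O(n)$ rows and columns and entries of bit length $n^{O(1)}h$. By Cramer's rule it is either zero or larger than a controlled number. Taking $\kappa$ below that number, we obtain an exact solution $z^*$. The constants are thus fixed in the order $\Lambda,\kappa,\eta,\theta$.

The point $z^*$ is a run to which Lemma~\ref{l:sea} applies. So $\|z^*\|\le\Lambda$, and therefore $\|z\|<2\Lambda$. By the definition of $I_k$, the numbers $\sigma_k$ computed at $z$ form a choice of slopes for $z^*$.

\emph{Step 4: a descent direction.} Suppose that $v$ does not solve \textsc{Iter}. Since $|y(z^*)-v|\le\frac12$, alternative (i) of Lemma~\ref{l:sea} fails. Let $\dot z$ be the tangent run given by (ii). By Lemma~\ref{l:run} and \eqref{dF}, we have $\ell(\dot z)=0$, and every $dF_k$ at $z$ vanishes on $\dot z$. Also $g_i(z)^+\dot g_i\le0$ and $\dot x=1$.

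So $\Omega(\ell)$ is constant on all lines parallel to $\dot z$, and the derivative of $H-\Omega(\ell)$ at $z$ along $\dot z$ is at most $-\eta$. The gradient of $H-\Omega(\ell)$ has a controlled Lipschitz constant. Moreover, $J_0$ is constant within $\|\cdot\|$-distance $\Lambda$ of $z$. Hence $\xi=\dot z/\Lambda$ satisfies $|\xi|\le1$ and
\[
\nabla_\xi J\le-\frac{\theta\eta}{2\gamma\Lambda}
\]
on a ball around $\tau$ of controlled radius, contained in $\Q$.

Finally, divide all times by $D$ and multiply $\alpha_1$ by $D$. This gives the chain with unit lengths and divides $J$ by $D$. Dividing both weights by $3D^2/a^2$ then normalizes the data. The cost tolerance of Step 3, the radius and the bound on $\nabla_\xi J$ change by factors polynomial in $n$. If $\varepsilon_0$ is smaller than all three, $\tau$ is not $\varepsilon$-critical for any $\varepsilon\le\varepsilon_0$.
\end{proof}

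\section{Complexity estimates}\label{s:main}

We begin with explicit data. The input lists the rational values and jump times of $\alpha_1$, together with $\alpha_2$, $\tau^0$ and $\varepsilon$, all in binary.

\begin{theorem}\label{t:pls}
For normalized data satisfying (H), with $n$ part of the input, \textsc{Crit} is PLS-complete. It can be solved in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Hardness follows from Lemma~\ref{l:bump}(b) and Proposition~\ref{p:red}.

For membership we use cutting planes, as in \cite{DDLPY}. Let $\Delta t$ be the largest power of two below $\varepsilon^2/(8000n)$. By (F3), rounding down to the grid of mesh $\Delta t$ changes $J$ by at most $\varepsilon^2/16$. We give a polynomial-time procedure that improves every grid point $\tau$ that is not $\varepsilon$-critical.

Let $\Xi=\{\xi:|\xi|\le1,\ \tau+\varepsilon\xi\in\T_n\}$; this polytope contains $(\T_n-\tau)/12$. Let $\Xi'$ consist of those $\xi\in\Xi$ with $g\cdot\xi\le-\varepsilon/2$ for every gradient $g$ of $J$ at an interior point within distance $\varepsilon$ of $\tau$. If $\xi^*$ witnesses that $\tau$ is not $\varepsilon$-critical, then $\Xi'$ contains $\xi^*+\frac\varepsilon{2000n}(\Xi-\xi^*)$. So $\log(1/\mathrm{vol}\,\Xi')$ is at most polynomial in the input size.

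Take a trial vector $\xi\in\Xi$. If $J(\tau+\varepsilon\xi)\le J(\tau)-\varepsilon^2/8$, rounding gives a grid point whose cost is lower by at least $\varepsilon^2/16$. Otherwise choose $\hat\tau$ interior to $\tau+\varepsilon\Xi$, within $\Delta t$ of $\tau$, and off the polynomially many hyperplanes given by (F2). These hyperplanes cut the segment from $\hat\tau$ to $\tau+\varepsilon\xi$ into pieces on which $J$ is quadratic. The total change of $J$ along the segment is at least $-3\varepsilon^2/16$. So the gradient $g$ at the midpoint of some piece satisfies $g\cdot(\tau+\varepsilon\xi-\hat\tau)\ge-3\varepsilon^2/16$. Hence $g\cdot\xi\ge-\varepsilon/4$, and $g$ separates $\xi$ from $\Xi'$. Trial vectors outside $\Xi$ are separated by a facet.

If every trial vector is separated, the ellipsoid method encloses $\Xi'$ in a set of any prescribed volume $V$, in time polynomial in the input size and $\log(1/V)$ \cite[Chapter 3]{GLS}. It must therefore meet an improving $\xi$ within a polynomial time bound. If it does not, we declare $\tau$ a local optimum, and $\tau$ is then $\varepsilon$-critical.

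This defines a local search on the grid points with $J\le J(\tau^0)+\varepsilon$, started from the rounding of $\tau^0$. By (F3) it stops after $O(\varepsilon^{-2})$ improvements.
\end{proof}

The last result needs no assumption from complexity theory. The algorithm now knows everything except $\alpha_1$, and it may make \emph{calls} of two kinds. A call at a time $t$ returns $\alpha_1(t)$. A call at $\tau\in\T_n$ returns the germ of $J$ at $\tau$, and so its value and its one-sided derivatives of every order. All other work is free, including the computation of densities, queues and their tangent vectors. This model covers the scheme of \cite{DMP}, exact front tracking, and Newton methods.

\begin{theorem}\label{t:oracle}
Consider normalized data satisfying (H), with $n=53$. There are constants $c>0$ and $\alpha_2\in(0,1]$ such that, for every sufficiently small $\varepsilon$, some initial guess $\tau^0$ has the following property. Every deterministic or randomized algorithm that makes at most $\varepsilon^{-c}$ calls fails to solve \textsc{Crit}, with probability at least $2/3$, for some step function $0\le\alpha_1\le1$. Conversely, $O(\varepsilon^{-4n})$ calls always suffice.
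\end{theorem}

\begin{proof}
Represent $B$ and $G$ as in Lemma~\ref{l:bump}(a). Then $\Pi_3$ has $12$ gates, $7$ brackets and one read, so $n=2(12+2\cdot7)+1=53$. We may take $\lambda$ and $h=O(\log N)$ independent of $S$. Proposition~\ref{p:red} gives $\varepsilon_0\ge N^{-c_0}$ for an absolute constant $c_0$. The weight $\alpha_2$ depends only on $n$. The affine function used for rounding does not depend on $S$. Neither does $\tau^0$, since its run uses only the fact that node $1$ is active.

We claim that a call can be answered with at most $40n$ evaluations of $S$. Only three gates depend on $S$. For each of them $\phi_k=\bar\phi+\sum_v\phi^v$, where $\bar\phi$ is affine, increasing and independent of $S$. The function $\phi^v$ depends only on $S(v)$, is supported inside $U_v=[v-\frac14,v+\frac14]$, and has integral zero because of the negative trapezoids in $f_c$.

Put $\bar\Phi(s)=\int_0^s\bar\phi$. Then $\Phi_k-\bar\Phi$ is a sum of $C^1$ functions supported in the intervals $U_v$, each depending only on $S(v)$. The increasing map $\phi_k$ sends $U_v$ onto $\bar\phi(U_v)$, and $\Phi_k^*(\phi_k(s))=s\phi_k(s)-\Phi_k(s)$. So the same holds for $\Phi_k^*-\bar\Phi^*$, with the intervals $\bar\phi(U_v)$. We may assume that $[-\Lambda,\Lambda]$ contains all these intervals.

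In Step 2 above, these compactly supported functions enter the weight through their second derivatives. They are reproduced exactly, so the linear corrections do not depend on $S$. Therefore
\[
\alpha_1=\bar\alpha+\sum_v\alpha^v ,
\]
where $\bar\alpha$ is independent of $S$ and $\alpha^v$ depends only on $S(v)$. The function $\alpha^v$ is supported on six fixed closed intervals, and on each of them it is orthogonal to affine functions. The intervals of different nodes are disjoint.

If the intervals of $v$ contain none of the $40n$ times of (F1) at $\tau$, then $\int\alpha^v\sum_jq_j=0$ on a neighbourhood of $\tau$. So the germ of $J$ at $\tau$ involves at most $40n$ values of $S$, at nodes determined by $\tau$. A sample of $\alpha_1$ involves at most one. This proves the claim.

It remains to bound the number of evaluations needed for \textsc{Iter}. We use a hidden path, in the manner of Aldous \cite{A}. Let $N=M^2$ with $M\ge4$, and split the nodes into $M$ consecutive blocks of size $M$. Put $v_1=1$, and for $i\ge2$ choose $v_i$ uniformly and independently in block $i$. Let $S(v_i)=v_{i+1}$ for $i<M$, and $S(v)=v$ otherwise. The only solution is $v_{M-1}$.

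Consider a deterministic algorithm with at most $M/4$ evaluations, counting its answer as one of them. To succeed, it must evaluate some $v_i$, $i\ge2$, without having evaluated $v_{i-1}$. Until this happens, each unrevealed $v_i$ is uniform among the unevaluated nodes of its block. The probability of success is thus at most $(M/4)/(3M/4)=1/3$. By averaging, a randomized algorithm has the same bound for some $S$. Now let $M$ be the largest power of two with $M^{-2c_0}\ge\varepsilon$. Then $(M/4-1)/(40n)$ calls do not suffice, which gives the lower bound for every $c<1/(2c_0)$.

For the converse, evaluate $J$ on a grid of mesh $\varepsilon^2/(500n)$. By (F3) the best grid point satisfies $J(\tau)\le\min_{\T_n}J+\varepsilon^2$. If it were not $\varepsilon$-critical, some $\xi$ would give $J(\tau+\varepsilon\xi)<J(\tau)-\varepsilon^2$, which is impossible.
\end{proof}

\begin{remark}
At the accuracy $\varepsilon=2^{-\nu}$ of \cite{DMP}, the worst-case number of calls is therefore $2^{\Theta(\nu)}$. The constants in the two exponents do not match, and we have not optimized them. The hard weight depends on $\varepsilon$, so fast local convergence for fixed data is not excluded. We make no claim for constant $\alpha_1$, nor that eleven processors are necessary.
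\end{remark}

\begin{thebibliography}{99}

\bibitem{A} Aldous, D.: Minimization algorithms and random walk on the $d$-cube, Ann. Probab., 11 (1983).

\bibitem{DGHP} D'Apice, C., G\"ottlich, S., Herty, M., Piccoli, B.: Modeling, Simulation, and Optimization of Supply Chains. SIAM, Philadelphia (2010).

\bibitem{DMP} D'Apice, C., Manzo, R., Piccoli, B.: Numerical schemes for the optimal input flow of a supply-chain, arXiv:1208.4824 (2012).

\bibitem{DDLPY} Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S., Ye, G.: A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions, NeurIPS (2022).

\bibitem{FGHS1} Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS, J. ACM, 70; arXiv:2011.01929.

\bibitem{FGHS2} Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs, STOC (2024); arXiv:2311.13738.

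\bibitem{FD} Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization, preprint, arXiv:2612.42959.

\bibitem{G} Goldstein, A.A.: Optimization of Lipschitz continuous functions, Math. Programming, 13 (1977).

\bibitem{GHK} G\"ottlich, S., Herty, M., Klar, A.: Network models for supply chains, Commun. Math. Sci., 3(4), 545--559 (2005).

\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988).

\bibitem{HFY} Han, K., Friesz, T.L., Yao, T.: A variational approach for continuous supply chain networks, SIAM J. Control Optim., 52(1), 663--686 (2014); arXiv:1211.4611.

\bibitem{HZ} Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization, COLT (2023); arXiv:2310.09157.

\bibitem{HY} Hub\'a\v{c}ek, P., Yogev, E.: Hardness of continuous local search: query complexity and cryptographic lower bounds, SIAM J. Comput., 49 (2020).

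\bibitem{JPY} Johnson, D.S., Papadimitriou, C.H., Yannakakis, M.: How easy is local search?, J. Comput. System Sci., 37 (1988).

\bibitem{KGHK} Kirchner, C., Herty, M., G\"ottlich, S., Klar, A.: Optimal control for continuous supply network models, Netw. Heterog. Media, 1(4), 675--688 (2006).

\bibitem{KPP} Kontogiannis, A., Panageas, I., Pollatos, V.: The computational complexity of avoiding strict saddle points in constrained optimization, arXiv:2604.02285 (2026).

\bibitem{M} Morioka, T.: Classification of search problems and their definability in bounded arithmetic, Master's thesis, University of Toronto (2001).

\bibitem{RST} Rarit\`a, L., Stamova, I., Tomasiello, S.: Numerical schemes and genetic algorithms for the optimal control of a continuous model of supply chains, Appl. Math. Comput., 388 (2021).

\bibitem{V} Vavasis, S.A.: Black-box complexity of local minimization, SIAM J. Optim., 3 (1993).

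\end{thebibliography}

\end{document}
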